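\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\train}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FLOW}{\mathrm{FLOW}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Network-Flow Duality for Total Variation Minimization with Vector Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung et al.\ showed that the dual of total variation (TV) minimization on a partially labeled graph is a
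minimum-cost flow problem when the labels are scalars. We extend this duality to labels in a Euclidean
space of any dimension $d$, while keeping the flows scalar, and determine the factor that is lost.
If the known labels take at most $k$ values, the worst ratio between the minimum TV and the optimal
multicommodity flow value is
\[
(1+o(1))\min\Big\{\lambda_d,\ \frac{2}{\sqrt{\pi}}\sqrt{\frac{\ln k}{\ln\ln k}}\Big\}
\]
as $k\to\infty$, uniformly in $d$. Here $\lambda_d$ is the projection constant of $\R^d$, and
$\lambda_1=1$ gives back the scalar duality. The proof improves the $O(\sqrt{\ln k})$ Lipschitz extension
theorem of Johnson and Lindenstrauss to its exact asymptotic form. We also show that no factor is lost
for piece-wise constant signals on well-connected clusters.
\end{abstract}

\section{Introduction}

We study semi-supervised learning on a weighted graph whose nodes are data points and whose edges
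join similar points. Labels are known on a training set. TV minimization fills in the other labels
so that the weighted sum of label differences across edges is as small as possible.

The main result of Jung, Hero, Mara, Jahromi, Heimowitz and Eldar \cite[Prop.~1]{Jung2019} identifies the
dual of this problem, for scalar labels, with a minimum-cost flow problem. The minimum TV is thus the
largest gain obtainable by shipping flow between labeled nodes, where a unit of flow earns the
difference of the labels at its ends. The scalar case is by now well understood. It is connected to
parametric minimum cuts \cite{Hochbaum}, the duality extends to the network Lasso \cite{Jung2020},
and the solutions of TV denoising have pointwise min--max formulas \cite{CG}.

Many applications have vector labels, such as class probabilities or parameters of local models, and measure
differences in the Euclidean norm \cite{Hallac}. The Fenchel dual is then a problem about
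\emph{vector-valued} flows \cite{GTV}. It is a second-order cone program rather than a linear
flow problem. An ordinary flow problem is still available, in which a unit of flow earns the
distance between two labels. We ask how much of the duality of \cite{Jung2019} holds for this problem.
Let $\Gamma(k,d)$ be the worst ratio between the minimum TV and the optimal gain, over all
graphs whose known labels take at most $k$ values in $\R^d$.

The closest earlier results come from metric geometry. Flow problems of this kind are dual to the metric
relaxation of $0$-extension \cite{Karzanov}, and Makarychev and Makarychev \cite{MM} identified
related gaps with Lipschitz extension constants. Through this link, the theory of projection constants
\cite{Grunbaum,Rieffel} gives the limit of $\Gamma(k,d)$ for fixed $d$.
For unrestricted $d$, the work of Johnson and Lindenstrauss \cite{JL} gives
\begin{equation}\label{eq:known}
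c\sqrt{\ln k/\ln\ln k}\ \le\ \sup_d\Gamma(k,d)\ \le\ C\sqrt{\ln k}
\end{equation}
with absolute constants $c,C>0$; see also \cite{MM,NR}. We know of no earlier improvement in the order
of either bound. For general normed target spaces, the extension constant is
$O(\ln k/\ln\ln k)$ \cite{LN} and can be $\Omega(\sqrt{\ln k})$ \cite{NR}.

This paper contributes the following.
\begin{itemize}
\item Theorem~\ref{thm:main} extends the flow duality to every label dimension, and determines
$\Gamma(k,d)$ up to a factor $1+o(1)$, uniformly in $d$.
\item The new ingredient is Proposition~\ref{prop:upper}. It shows that the lower bound in
\eqref{eq:known} has the correct order. With Proposition~\ref{prop:lower}, it gives the leading constant
$2/\sqrt{\pi}$, also for the extension problem of \cite{JL} (Corollary~\ref{cor:JL}).
\item Corollary~\ref{cor:sat} and Proposition~\ref{prop:cluster} carry the results of \cite{Jung2019}
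on unsaturated edges and on clustered signals over to vector labels.
\end{itemize}

Our upper bound uses several known devices. Extending Gaussian projections of the labels by McShane's formula
\cite{McShane} and projecting back is in the spirit of Marcus and Pisier \cite{MP}. Gaining a factor
$\ln\ln k$ by averaging over scales goes back to \cite{FHRT,LN}. We also use Verd\'u's formula for
mismatched estimation \cite{Verdu} and a PAC-Bayesian change of measure \cite{Catoni}.
What we add is a denoising step. Before extending the labels, we replace them by averaged Bayes estimates, whose
Gaussian projections vary much less at a prescribed scale.

{\bf Outline.}
Section~\ref{sec:setup} sets up the learning problem. Section~\ref{sec:dual} introduces the flow problem
and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:cluster} treats clustered signals.

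\section{Problem Formulation}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.
Throughout, $g$ is a standard Gaussian vector in $\R^d$ and $\theta$ is uniform on the unit sphere of $\R^d$.
We set
\begin{equation}
\lambda_d:=d\,\E|\theta_1|,\qquad
\beta_k:=\frac{2}{\sqrt\pi}\sqrt{\frac{\ln k}{\ln\ln k}}\quad(k\ge3).
\end{equation}
Thus $\lambda_1=1$, $\lambda_2=4/\pi$ and $\lambda_3=3/2$. From $\E\theta_1^2=1/d$ and
$\sqrt{2/\pi}=\E|g_1|=\E\|g\|\,\E|\theta_1|$ we obtain
\begin{equation}\label{eq:lambda}
\sqrt{2d/\pi}\le\lambda_d\le\sqrt d .
\end{equation}

\subsection{Graph and Labels}

The empirical graph $(\nodes,\edges,W)$ is finite, undirected and connected, with weights $W_e>0$.
A graph signal $z$ assigns a vector $z_i\in\R^d$ to each node. Labels $x_i\in\R^d$ are known on a nonempty
training set $\train\subseteq\nodes$. A signal is \emph{consistent} if $z_i=x_i$ for all $i\in\train$.
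We let $k\ge2$ be an upper bound on the number of distinct known labels. It may be much smaller than $|\train|$.

\subsection{TV Minimization}

The learning problem is
\begin{equation}\label{eq:primal}
\OPT:=\min_{z\text{ consistent}}\|z\|_{\TV},\qquad
\|z\|_{\TV}:=\sum_{e=\{i,j\}\in\edges}W_e\|z_i-z_j\| .
\end{equation}
Projecting each $z_i$ onto the convex hull of the known labels increases no term of the sum.
We may therefore restrict signals to this compact set. In particular, the minimum is attained,
and it does not change if $\R^d$ is embedded in a larger Euclidean space.

\section{The Dual as a Network Flow Problem}\label{sec:dual}

Orient the edges arbitrarily. For vectors $f_e\in\R^d$, let
$v_i=\sum_{(i,j)\in\edges}f_{(i,j)}-\sum_{(j,i)\in\edges}f_{(j,i)}$ be the supply at node $i$.
The Fenchel dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\max_f\ \sum_{i\in\train}\ip{x_i}{v_i}\quad\text{s.t.}\quad
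\|f_e\|\le W_e\ \ (e\in\edges),\qquad v_i=0\ \ (i\notin\train),
\end{equation}
and its value is $\OPT$. For $d=1$ this is the flow problem of \cite[Prop.~1]{Jung2019}.
We compare it with a problem whose variables are scalar for every $d$.

\begin{definition}
A \emph{path flow} $h$ assigns an amount $h_P\ge0$ to each simple path $P$ between two labeled nodes
$P^+$ and $P^-$, such that the load $h(e):=\sum_{P\ni e}h_P$ of every edge is at most $W_e$. We set
\begin{equation}\label{eq:flow}
\gain(h):=\sum_Ph_P\|x_{P^+}-x_{P^-}\|,\qquad \FLOW:=\max_h\gain(h).
\end{equation}
\end{definition}

With gains read as negative costs, \eqref{eq:flow} is a linear minimum-cost multicommodity flow problem.
Each path flow gives a feasible point of \eqref{eq:dual} with objective value $\gain(h)$: send along $P$
the vector of length $h_P$ in the direction $x_{P^+}-x_{P^-}$, ignoring paths with equal end labels.
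For $d=1$, conversely, each feasible point of \eqref{eq:dual} decomposes into cycles and a path flow
whose gain is at least its objective value. So \eqref{eq:flow} is the path form of the problem in \cite{Jung2019}.

For any consistent $z$ and any path flow $h$, the triangle inequality along the paths gives
\begin{equation}\label{eq:slack}
\gain(h)+\sum_{e=\{i,j\}}\big(W_e-h(e)\big)\|z_i-z_j\|\le\|z\|_{\TV}.
\end{equation}
Hence $\FLOW\le\OPT$. Equality can fail for $d=2$. For a star with three unit-weight edges,
whose leaves are labeled by the corners of a unit equilateral triangle, $\OPT=\sqrt3$ and $\FLOW=3/2$.
No other gain that depends only on the two end labels gives a better lower bound on $\OPT$,
since a graph with one edge forces such a gain to be at most their distance.

\begin{theorem}\label{thm:main}
Let $\Gamma(k,d)$ be the least constant such that
\begin{equation}\label{eq:duality}
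\FLOW\le\OPT\le\Gamma(k,d)\,\FLOW
\end{equation}
for every empirical graph whose known labels take at most $k$ values in $\R^d$.
\begin{enumerate}
\item[(a)] For all $k$ and $d$ we have $\Gamma(k,d)\le\lambda_d$. In particular, $\Gamma(k,1)=1$.
\item[(b)] As $k\to\infty$, uniformly in $d\ge1$,
\begin{equation}\label{eq:main}
\Gamma(k,d)=(1+o(1))\min\{\lambda_d,\beta_k\}.
\end{equation}
The lower bound in \eqref{eq:main} holds already for graphs with at most $k$ labeled nodes.
\end{enumerate}
\end{theorem}

An optimal path flow therefore solves the dual \eqref{eq:dual} up to the factor \eqref{eq:main},
whatever the size of the graph. Part (a) rests on a classical construction, and part (b) is our main result.
The proof is completed in Section~\ref{sec:lower}. Its first step is a variant of the duality argument of \cite{MM}.

\begin{proposition}\label{prop:ext}
$\Gamma(k,d)$ is the least constant $C$ with the following property. Every $1$-Lipschitz map from a nonempty
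subset of a finite metric space into $\R^d$ that takes at most $k$ values has a $C$-Lipschitz extension to the whole space.
\end{proposition}

\begin{proof}
Linear programming duality gives
\begin{equation}\label{eq:lengths}
\FLOW=\min\Big\{\sum_eW_e\ell_e:\ \ell\ge0,\ \ \sum_{e\in P}\ell_e\ge\|x_{P^+}-x_{P^-}\|\text{ for all }P\Big\}.
\end{equation}
Suppose $C$ has the stated property, and let $\ell$ be optimal in \eqref{eq:lengths}. Give $\nodes$ the
shortest-path metric of $\ell$, identifying nodes at distance zero. The known labels define a $1$-Lipschitz map.
Its extension is a consistent signal $z$ with
\begin{equation}\label{eq:round}
\|z_i-z_j\|\le C\ell_e\qquad\text{for all }e=\{i,j\}\in\edges .
\end{equation}
Summing with the weights $W_e$ gives $\OPT\le C\,\FLOW$.

Conversely, consider a finite metric space $(\nodes,\dist)$ with $1$-Lipschitz labels on $\train$ that take at most
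$k$ values. For a positive probability vector $w$ on the pairs of points, give the complete graph on $\nodes$
the weights $W_{ij}=w_{ij}/\dist(i,j)$. The lengths $\dist(i,j)$ are feasible in \eqref{eq:lengths}, so $\FLOW\le1$. Hence
\[
\min_z\sum_{\{i,j\}}w_{ij}\frac{\|z_i-z_j\|}{\dist(i,j)}\le\Gamma(k,d),
\]
where $z$ ranges over the consistent signals with values in the convex hull of the labels. By continuity this holds for
every probability vector $w$. The sum is convex in $z$ and linear in $w$, and both range over compact convex sets.
The minimax theorem gives one $z$ that satisfies the bound for all $w$. This $z$ is $\Gamma(k,d)$-Lipschitz.
\end{proof}

For scalar labels, every TV minimizer is constant across the edges that an optimal flow does not
saturate \cite{Jung2019}. That statement is the case $d=1$ of the next one.

\begin{corollary}\label{cor:sat}
Let $\hat h$ be an optimal path flow and $\Gamma=\Gamma(k,d)$. Every solution $\hat x$ of \eqref{eq:primal} satisfies
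\[
\sum_{e=\{i,j\}}\big(W_e-\hat h(e)\big)\|\hat x_i-\hat x_j\|\le(1-1/\Gamma)\,\OPT .
\]
Moreover, some consistent signal $z$ with $\|z\|_{\TV}\le\Gamma\,\FLOW$ is constant across every edge with $\hat h(e)<W_e$.
\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:slack} and \eqref{eq:duality}. For the second claim, use \eqref{eq:round}
with $C=\Gamma$. By complementary slackness, $\ell_e=0$ whenever $\hat h(e)<W_e$.
\end{proof}

\section{From Distances to Labels}\label{sec:upper}

List the known label values as $a_1,\ldots,a_k$, with repetitions if necessary. We construct the extension
in Proposition~\ref{prop:ext} by a rule that each point applies to its own distances from these $k$ classes.

\begin{definition}
Consider the convex set
\[
\Omega:=\{\delta\in[0,\infty)^k:\ \delta_s+\delta_t\ge\|a_s-a_t\|\text{ for all }s,t\},
\]
equipped with the norm $\|\cdot\|_\infty$. A \emph{decoder} is a map $\Phi:\Omega\to\R^d$ such that
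$\Phi(\delta)=a_s$ whenever $\delta_s=0$.
\end{definition}

In any metric space with $1$-Lipschitz labels, let $\delta_s(i)$ be the distance from $i$ to the set of points labeled $a_s$.
By the triangle inequality, $i\mapsto\delta(i)$ is a $1$-Lipschitz map into $\Omega$.
A $C$-Lipschitz decoder therefore gives the $C$-Lipschitz extension $i\mapsto\Phi(\delta(i))$.
To bound $\Gamma(k,d)$ from above, it suffices to construct decoders.

\subsection{Low Dimensions}

The first decoder is the classical projection onto Euclidean space \cite{Grunbaum}, applied to McShane extensions.

\begin{proposition}\label{prop:dim}
There is a $\lambda_d$-Lipschitz decoder.
\end{proposition}

\begin{proof}
Let $u(\theta,\delta)=\max_s(\ip{\theta}{a_s}-\delta_s)$ and $\Phi(\delta)=d\,\E[\theta\,u(\theta,\delta)]$.
If $\delta_s=0$, then $\delta_t\ge\|a_t-a_s\|$ for all $t$. Hence $u(\theta,\delta)=\ip{\theta}{a_s}$ and $\Phi(\delta)=a_s$.
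Since $u$ is $1$-Lipschitz in $\delta$, every unit vector $v$ satisfies
$\ip{v}{\Phi(\delta)-\Phi(\delta')}\le d\,\E|\ip{v}{\theta}|\,\|\delta-\delta'\|_\infty=\lambda_d\|\delta-\delta'\|_\infty$.
\end{proof}

\subsection{Denoising the Labels}

The second decoder has a Lipschitz constant independent of $d$. For the rest of this section, fix
\begin{equation}\label{eq:params}
0<\eta\le\frac1{10}\quad\text{such that}\quad
\Lambda:=\ln\big(\eta^3\sqrt{\ln k}\,\big)>0,\qquad\text{and put}\quad D:=\frac{\ln k}{\Lambda}.
\end{equation}
The number $D$ will play the role of the dimension.

For $\tau>0$, let $Q_{s,\tau}$ be the Gaussian law with mean $a_s$ and covariance $\tau^2I$. Define
\[
m_\tau(y):=\frac{\sum_ja_j\exp(-\|y-a_j\|^2/(2\tau^2))}{\sum_j\exp(-\|y-a_j\|^2/(2\tau^2))},\qquad
e_s(\tau):=\int\|m_\tau-a_s\|^2\,dQ_{s,\tau}.
\]
These are the posterior mean under the uniform prior on the labels, and its risk at $a_s$.
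The following bound is a case of Verd\'u's formula \cite{Verdu}. We include its short proof.

\begin{lemma}\label{lem:risk}
For every $s$ we have $\int_0^\infty e_s(\tau)\,\tau^{-3}\,d\tau\le\ln k$.
\end{lemma}

\begin{proof}
Let $B_t$ be a standard Brownian motion in $\R^d$, and let
\[
Z_t=\sum_{j=1}^k\exp\big(\ip{a_j-a_s}{B_t}-t\|a_j-a_s\|^2/2\big).
\]
Then $Z_0=k$, and the term $j=s$ shows that $Z_t\ge1$. The summands are proportional to the weights that define
$m_\tau(a_s+B_t/t)$ for $\tau=t^{-1/2}$. Hence $dZ_t=Z_t\ip{V_t}{dB_t}$, where
$V_t=m_\tau(a_s+B_t/t)-a_s$ is bounded. Since $a_s+B_t/t$ has law $Q_{s,\tau}$, It\^o's formula gives
\[
0\le\E\ln Z_T=\ln k-\frac12\int_0^Te_s(t^{-1/2})\,dt .
\]
Let $T\to\infty$ and substitute $t=\tau^{-2}$.
\end{proof}

Fix a scale $R>0$. Let $\nu$ be the probability measure with density $1/(\Lambda\tau)$ on the interval
$[R/(\eta\sqrt{\ln k}),\,\eta^2R]$. Lemma~\ref{lem:risk} and direct integration give
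\begin{equation}\label{eq:nu}
\int\frac{e_s(\tau)}{\tau^2}\,d\nu(\tau)\le D,\qquad
\int\frac{R^2}{\tau^2}\,d\nu(\tau)\le\eta^2D .
\end{equation}
The \emph{denoised labels} at scale $R$ are
\[
b_s:=\iint m_\tau\,dQ_{s,\tau}\,d\nu(\tau).
\]
Since $\tau\le\eta^2R$ on the support of $\nu$, Jensen's inequality and \eqref{eq:nu} yield
\begin{equation}\label{eq:bias}
\|b_s-a_s\|\le\eta^2R\sqrt D .
\end{equation}
Gaussian projections of original labels at distance $R$ can differ by an amount of order $R\sqrt{\ln k}$.
The next lemma reduces this to about $R\sqrt D$ for the denoised labels.

\begin{lemma}\label{lem:width}
Fix an index $o$ and let $q_s=\|a_s-a_o\|/R$. There is a random variable $\xi=\xi(g)\ge0$ with $\E\xi\le\eta^2$ such that,
for all $s$ simultaneously,
\begin{equation}\label{eq:width}
\ip{g}{b_s-b_o}\le R\sqrt D\,\Big[(1+2\eta)\frac{1+q_s^2}{2}+\xi\Big].
\end{equation}
\end{lemma}

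\begin{proof}
For each $\tau$, put $c_\tau=R/(\tau^2\sqrt D)$ and
\[
H_\tau(y)=c_\tau\ip{g}{m_\tau(y)-a_o}-\frac{c_\tau^2}{2}\|m_\tau(y)-a_o\|^2,\qquad
N_\tau(g)=\int e^{H_\tau}\,dQ_{o,\tau}.
\]
The variable $N_\tau$ does not depend on $s$. Integrating over $g$ first shows that $\E N_\tau=1$.
The relative entropy of $Q_{s,\tau}$ with respect to $Q_{o,\tau}$ is $q_s^2R^2/(2\tau^2)$.
For fixed $g$, Jensen's inequality therefore gives
\[
\int H_\tau\,dQ_{s,\tau}-\frac{q_s^2R^2}{2\tau^2}
=\int\ln\Big(e^{H_\tau}\frac{dQ_{o,\tau}}{dQ_{s,\tau}}\Big)dQ_{s,\tau}\le\ln N_\tau\le N_\tau .
\]
Divide by $c_\tau$, integrate with respect to $\nu$, and use $\tau\le\eta^2R$ in the last term. This gives
\begin{equation}\label{eq:change}
\ip{g}{b_s-a_o}\le\frac{R\sqrt D}{2}\,q_s^2
+\frac{R}{2\sqrt D}\iint\frac{\|m_\tau-a_o\|^2}{\tau^2}\,dQ_{s,\tau}\,d\nu
+R\sqrt D\,\eta^4\!\int N_\tau\,d\nu .
\end{equation}
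Write $m_\tau-a_o=(m_\tau-a_s)+(a_s-a_o)$. By Minkowski's inequality and \eqref{eq:nu}, the double integral
is at most $D(1+\eta q_s)^2$. Also $q^2+(1+\eta q)^2\le(1+2\eta)(1+q^2)$ for all $q\ge0$.
Thus \eqref{eq:change} implies \eqref{eq:width} with
\[
\xi=\eta^4\int N_\tau\,d\nu+\frac{|\ip{g}{b_o-a_o}|}{R\sqrt D}.
\]
By \eqref{eq:bias}, $\E\xi\le\eta^4+\sqrt{2/\pi}\,\eta^2\le\eta^2$.
\end{proof}

\subsection{Decoding at One Scale}

Let $\varphi(t)=t$ for $0\le t\le1$ and $\varphi(t)=(1+t^2)/2$ for $t\ge1$. This function is continuously
differentiable, with $\varphi'(t)=\max\{1,t\}$. Put $K=(1+8\eta)\sqrt D$. Using the denoised labels at scale $R$, define
\begin{equation}\label{eq:FR}
u_R(g,\delta):=\max_s\big[\ip{g}{b_s}-KR\,\varphi(\delta_s/R)\big],\qquad
F_R(\delta):=\E\big[g\,u_R(g,\delta)\big].
\end{equation}
We write $r(\delta):=\min_s\delta_s$.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
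\item[(i)] If $\delta\in\Omega$ and $\delta_o\le\eta R$, then $\|F_R(\delta)-a_o\|\le R(\eta^2\sqrt D+2)$.
\item[(ii)] If $\delta,\delta'\in\Omega$ and $r\le\eta R$ on the whole segment between them, then
\[
\|F_R(\delta)-F_R(\delta')\|\le K\big(\sqrt{2/\pi}+\sqrt{2\eta}\big)\|\delta-\delta'\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\delta_o\le\eta R$. Let $S=S(g,\delta)$ be the smallest index attaining the maximum in \eqref{eq:FR},
and let $T=\delta_S/R$. We first show that
\begin{equation}\label{eq:tail}
\E\big[T^2\,\mathbf 1_{\{T>1\}}\big]\le2\eta .
\end{equation}
Comparing the indices $S$ and $o$ in \eqref{eq:FR} gives $KR(\varphi(T)-\eta)\le\ip{g}{b_S-b_o}$.
Since $\delta\in\Omega$, we have $q_S\le T+\eta$. On the event $T>1$,
\[
\varphi(T)-\eta\ge(1-\eta)\varphi(T)\qquad\text{and}\qquad\frac{1+q_S^2}{2}\le(1+\eta)^2\varphi(T).
\]
On this event, Lemma~\ref{lem:width} therefore yields
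\[
\big[(1+8\eta)(1-\eta)-(1+2\eta)(1+\eta)^2\big]\varphi(T)\le\xi .
\]
The bracket equals $3\eta-13\eta^2-2\eta^3$, which is at least $\eta$.
As $T^2\le2\varphi(T)$ and $\E\xi\le\eta^2$, we obtain \eqref{eq:tail}.

(i) The function $g\mapsto u_R(g,\delta)$ is Lipschitz, with gradient $b_S$ almost everywhere.
Gaussian integration by parts gives $F_R(\delta)=\E\,b_S$. By \eqref{eq:bias},
\[
\|F_R(\delta)-a_o\|\le\eta^2R\sqrt D+R\,(\E T+\eta).
\]
By \eqref{eq:tail}, $\E T\le1+2\eta$, and the claim follows.

(ii) Let $\delta(t)=\delta+t(\delta'-\delta)$ for $t\in[0,1]$, and let $T_t$ be the variable $T$ at $\delta(t)$.
For fixed $g$, the function $t\mapsto u_R(g,\delta(t))$ is a maximum of finitely many continuously differentiable functions.
It is Lipschitz, and almost everywhere its derivative equals that of the term with index $S$. Hence
\[
|u_R(g,\delta')-u_R(g,\delta)|\le K\|\delta'-\delta\|_\infty\int_0^1\max\{1,T_t\}\,dt .
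\]
The bound \eqref{eq:tail} holds for each $T_t$, with $o$ chosen as a smallest coordinate of $\delta(t)$.
For a unit vector $v$, the Cauchy--Schwarz inequality then gives
\[
\E\big[|\ip{v}{g}|\max\{1,T_t\}\big]\le\E|\ip{v}{g}|+\E\big[|\ip{v}{g}|\,T_t\mathbf 1_{\{T_t>1\}}\big]
\le\sqrt{2/\pi}+\sqrt{2\eta}.
\]
By Fubini's theorem, $\ip{v}{F_R(\delta')-F_R(\delta)}$ is at most the claimed bound. Take the supremum over $v$.
\end{proof}

\subsection{Combining the Scales}

\begin{proposition}\label{prop:upper}
Under \eqref{eq:params}, in every dimension $d$, there is a decoder with Lipschitz constant at most
\begin{equation}\label{eq:upper}
\Big(\sqrt{\frac2\pi}+7\sqrt\eta\Big)\sqrt{\frac{\ln k}{\ln(\eta^3\sqrt{\ln k})}}+\frac{12}{\eta}.
\end{equation}
\end{proposition}

\begin{proof}
For $j\in\mathbb Z$, let $G_j=F_{2^j/\eta}$. On the convex set $\Omega^\circ=\{\delta\in\Omega:r(\delta)>0\}$, define
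\[
\Phi(\delta)=(1-\alpha)G_j(\delta)+\alpha G_{j+1}(\delta),\qquad
\text{where }2^{j-1}\le r(\delta)\le2^j\text{ and }\alpha=2^{1-j}r(\delta)-1 .
\]
When $r(\delta)$ is a power of two, both choices of $j$ give the same value.
Lemma~\ref{lem:scale} applies to $G_j$ and $G_{j+1}$ wherever $r\le2^j$.
Put $A=\eta\sqrt D+2/\eta$. If $\delta_o=r(\delta)\in[2^{j-1},2^j]$, part (i) of that lemma gives
\begin{equation}\label{eq:close}
\|G_{j+1}(\delta)-G_j(\delta)\|\le3\cdot2^jA,\qquad\|\Phi(\delta)-a_o\|\le4A\,r(\delta).
\end{equation}

The function $r$ is positive and piece-wise linear on any segment in $\Omega^\circ$. So the segment splits into
finitely many pieces, on each of which $r$ stays in one interval $[2^{j-1},2^j]$.
Let $\delta,\delta'$ be the ends of such a piece, with weights $\alpha,\alpha'$. Then
\[
\Phi(\delta)-\Phi(\delta')=(1-\alpha)\big[G_j(\delta)-G_j(\delta')\big]+\alpha\big[G_{j+1}(\delta)-G_{j+1}(\delta')\big]
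+(\alpha-\alpha')\big[G_{j+1}(\delta')-G_j(\delta')\big],
\]
and $|\alpha-\alpha'|\le2^{1-j}\|\delta-\delta'\|_\infty$. By Lemma~\ref{lem:scale}(ii) and \eqref{eq:close},
the Lipschitz constant of $\Phi$ on $\Omega^\circ$ is at most
\[
K\big(\sqrt{2/\pi}+\sqrt{2\eta}\big)+6A
=\Big[(1+8\eta)\big(\sqrt{2/\pi}+\sqrt{2\eta}\big)+6\eta\Big]\sqrt D+\frac{12}\eta .
\]
For $\eta\le1/10$ this is at most \eqref{eq:upper}.

Every $\delta\in\Omega$ is the limit of the points $\delta+\varepsilon(1,\ldots,1)\in\Omega^\circ$ as $\varepsilon\downarrow0$.
Thus $\Phi$ extends to $\Omega$ with the same Lipschitz constant. If $\delta_s=0$, the second bound in
\eqref{eq:close}, applied at these points with $o=s$, shows that $\Phi(\delta)=a_s$.
\end{proof}

\section{How Large Can the Gap Be?}\label{sec:lower}

For the lower bound we linearize an extension from a net, as in \cite{Lindenstrauss,JL}.
We estimate only the trace of the linearization. This permits a net of mesh nearly $1/\sqrt d$,
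which is what the leading constant requires.

\begin{proposition}\label{prop:lower}
If $0<\eta<1$ and $k\ge(6\sqrt d/\eta)^d$, then $\Gamma(k,d)\ge(1-\eta)\lambda_d$.
The same bound holds for the worst ratio over graphs with at most $k$ labeled nodes.
\end{proposition}

\begin{proof}
Let $\varepsilon=\eta/(2\sqrt d)$. By the usual volume bound, the unit sphere has an $\varepsilon$-net $\{a_s\}$
with at most $(3/\varepsilon)^d\le k$ points. Let $\omega_1,\ldots,\omega_p$ be the unit vectors
$(a_s-a_t)/\|a_s-a_t\|$ for $s\ne t$. Define $J:\R^d\to\R^p$ by $(Jy)_j=\ip{\omega_j}{y}$.
Then $\|Jy\|_\infty\le\|y\|$, with equality for differences of net points.
So the map $Ja_s\mapsto a_s$ is $1$-Lipschitz on a subset of $(\R^p,\|\cdot\|_\infty)$ with at most $k$ points.

Suppose this map has a $C$-Lipschitz extension to every finite superset. By Proposition~\ref{prop:ext}, whose
proof keeps the set of labeled points unchanged, it suffices to show that $C\ge(1-\eta)\lambda_d$.
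We may assume $C\le\lambda_d\le\sqrt d$.

A diagonal argument over a countable dense set gives a $C$-Lipschitz extension to all of $\R^p$.
For any $\varepsilon'>0$, mollifying it gives a smooth $C$-Lipschitz map $\Psi$ with $\|\Psi(Ja_s)-a_s\|\le\varepsilon'$ for all $s$.
By the net property, every unit vector $y$ satisfies
\[
\|\Psi(Jy)-y\|\le(C+1)\varepsilon+\varepsilon'\le\eta+\varepsilon' .
\]
Let $U$ be the average of the Jacobian of $\Psi$ at $Jy$, for $y$ uniform in the unit ball of $\R^d$.
This $d\times p$ matrix satisfies $\|Uw\|\le C\|w\|_\infty$ for all $w$. The divergence theorem gives
\begin{equation}\label{eq:trace}
\tr(UJ)=d\,\E\ip{\theta}{\Psi(J\theta)}\ge d\,(1-\eta-\varepsilon').
\end{equation}
Let $U_j$ be the columns of $U$, and put $w_j(\theta)=\operatorname{sign}\ip{\omega_j}{\theta}$.
By rotation invariance, $\E[\theta\,w_j(\theta)]=(\lambda_d/d)\,\omega_j$. Therefore
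\[
C\ge\E\ip{\theta}{Uw(\theta)}=\frac{\lambda_d}{d}\sum_j\ip{\omega_j}{U_j}=\frac{\lambda_d}{d}\tr(UJ).
\]
Combine this with \eqref{eq:trace} and let $\varepsilon'\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Propositions~\ref{prop:ext} and~\ref{prop:dim}.

For part (b), take $\eta=1/\ln\ln k$. For large $k$, condition \eqref{eq:params} holds and
$\Lambda=(1/2-o(1))\ln\ln k$. The bound \eqref{eq:upper} then equals $(1+o(1))\beta_k$ and does not depend on $d$.
Together with (a), this proves the upper bound in \eqref{eq:main}.

For the lower bound, let
\[
d_*=\Big\lfloor\frac{\ln k}{\ln(6\sqrt{\ln k}/\eta)}\Big\rfloor=(2-o(1))\frac{\ln k}{\ln\ln k}.
\]
Since $d_*\le\ln k$, Proposition~\ref{prop:lower} applies to every $d\le d_*$ and gives $\Gamma(k,d)\ge(1-\eta)\lambda_d$.
For $d>d_*$, embed $\R^{d_*}$ in $\R^d$, which changes neither $\OPT$ nor $\FLOW$. By \eqref{eq:lambda},
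\[
\Gamma(k,d)\ge(1-\eta)\lambda_{d_*}\ge(1-\eta)\sqrt{2d_*/\pi}=(1-o(1))\beta_k .
\]
In both cases the error term depends only on $k$, and at most $k$ labeled nodes are used.
\end{proof}

\begin{corollary}\label{cor:JL}
Let $L(k)$ be the least constant such that every $1$-Lipschitz map from at most $k$ points of a metric space into a
Hilbert space has an $L(k)$-Lipschitz extension to the whole space. Then
\[
L(k)=\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt{\frac{\ln k}{\ln\ln k}} .
\]
\end{corollary}

\begin{proof}
The values of the map span a Euclidean space, and the extension $i\mapsto\Phi(\delta(i))$ does not require
the metric space to be finite. So Proposition~\ref{prop:upper} with $\eta=1/\ln\ln k$ gives the upper bound.
The map $Ja_s\mapsto a_s$ in the proof of Proposition~\ref{prop:lower}, with $d=d_*$, gives the lower bound.
\end{proof}

\section{When Does the Gap Vanish?}\label{sec:cluster}

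Theorem~\ref{thm:main} concerns the worst graph. We now show that the duality is exact, in every dimension,
for the clustered data considered in \cite{Jung2019}.

Let $x$ be the true signal, observed on $\train$, and partition $\nodes$ into clusters $\mathcal C_l$.
Write $\|z\|_{\TV}=\|z\|_{\rm in}+\|z\|_{\partial}$, where the two terms collect the edges inside clusters and between
clusters. Put $\sigma=\|x\|_{\rm in}$. This is at most the TV distance from $x$ to any signal that is constant on each cluster.

\begin{definition}\label{def:supply}
The training set \emph{supplies the partition at rate $\rho$} if each cluster $\mathcal C_l$ carries a scalar flow,
on its internal edges and with capacities $W_e$, that originates in $\train\cap\mathcal C_l$ and delivers the amount
$\rho\sum_{j\notin\mathcal C_l}W_{ij}$ to every node $i\in\mathcal C_l$.
\end{definition}

One maximum flow computation per cluster checks this condition. The hypothesis of \cite[Prop.~4]{Jung2019} is the case
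$\rho=2$ with a single source in each cluster.

\begin{proposition}\label{prop:cluster}
Suppose $\train$ supplies the partition at rate $\rho>1$. Then, for every $d$ and every solution $\hat x$ of \eqref{eq:primal},
\[
\OPT-\FLOW\le\Big(1+\frac1\rho\Big)\sigma,\qquad\|\hat x-x\|_{\TV}\le2\,\frac{\rho+1}{\rho-1}\,\sigma .
\]
In particular, if $x$ is constant on each cluster, then $\OPT=\FLOW$ and $\hat x=x$.
\end{proposition}

\begin{proof}
Divide the flows of Definition~\ref{def:supply} by $\rho$ and decompose them into paths, discarding cycles.
Join these paths across the edges between clusters, splitting amounts as needed. We obtain a path flow $h$ in which
every path contains exactly one edge between clusters. Its load is $W_e$ on these edges and at most $W_e/\rho$ on the others.
For any signal $z$, the triangle inequality along each path gives
\begin{equation}\label{eq:paths}
\|z\|_\partial\le\sum_Ph_P\|z_{P^+}-z_{P^-}\|+\|z\|_{\rm in}/\rho .
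\end{equation}
For $z=x$ this shows $\FLOW\ge\|x\|_\partial-\sigma/\rho$. Since $\OPT\le\|x\|_\partial+\sigma$, the first bound follows.

The error $z=\hat x-x$ vanishes on $\train$, so \eqref{eq:paths} gives $\|z\|_\partial\le\|z\|_{\rm in}/\rho$.
By optimality of $\hat x$,
\[
\|x\|_\partial+\sigma\ge\|\hat x\|_{\TV}\ge\|x\|_\partial-\|z\|_\partial+\|z\|_{\rm in}-\sigma .
\]
Hence $(1-1/\rho)\|z\|_{\rm in}\le2\sigma$, and $\|z\|_{\TV}\le(1+1/\rho)\|z\|_{\rm in}$ gives the second bound.
If $\sigma=0$, then $z$ is constant on the connected graph, and so it is zero.
\end{proof}

The second half of this proof is the standard nullspace argument \cite{JH}. For $\rho=2$ it gives the constant $6$ of
\cite[Prop.~3]{Jung2019}, here for labels of any dimension.

\section{Conclusion}

The duality between TV minimization and scalar network flows extends to Euclidean labels at the cost of the
factor \eqref{eq:main}, and this factor is asymptotically exact. It follows the projection constant $\lambda_d$
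until $d$ reaches about $2\ln k/\ln\ln k$. Beyond that point, the dimension has no effect to leading order.

The dimension-free bound is an asymptotic statement: condition \eqref{eq:params} requires very large $k$, and we have not
optimized the error terms. For moderate $k$, Theorem~\ref{thm:main}(a) and the bound of \cite{JL} remain the ones to use.
Our proof relies on the Euclidean norm through Gaussian estimation, and it leaves open the
dependence on $k$ for other norms on the label space.

\end{document}
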